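# A First Integral and the Phase Portrait of the Rayleigh Quotient Flow

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the theorem of Mahony and Absil on the phase portrait of the Rayleigh quotient flow. As in their theorem, $A$ is any real symmetric matrix and the initial point is any unit vector whose Rayleigh quotient $r_A$ is not an eigenvalue. The proof rests on one observation: the direction of $|A-r_A(x)I|^{1/2}x$ is constant along a solution between visits to eigenvectors. Inverting this relation gives the solutions in closed form. Existence, finite time convergence and unique continuation along an escape direction are all read from the same formula. Repeated and skipped eigenvalues need no separate treatment.

**Keywords:** Rayleigh quotient flow, first integral, symmetric eigenvalue problem, finite time convergence.

## 1 Introduction

The Rayleigh quotient iteration is a standard way to refine an approximate eigenvector of a symmetric matrix (Parlett, 1974). Like the QR algorithm and the power method (Symes, 1982; Deift *et al.*, 1983; Helmke & Moore, 1994), it has a counterpart in continuous time. Chu (1986) introduced this flow and noted that the Rayleigh quotient grows at a constant rate along it. Smith (1993) related the direction of the iteration to Newton's method on the sphere. Mahony and Absil (2003) obtained the full phase portrait: a solution reaches an eigenvector in finite time, can be continued from there by choosing an escape direction, and eventually stops at an eigenvector for the largest eigenvalue. The flow was later extended to subspaces (Absil *et al.*, 2002; Absil *et al.*, 2008).

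The argument of Mahony and Absil, which is the only proof of their Theorem 4.5 known to me, has three parts. For distinct eigenvalues, convergence is proved by a case analysis that is repeated at each eigenvalue the solution skips. Repeated eigenvalues are then reduced to distinct ones. Finally, continuation past an eigenvector is obtained by identifying the flow with a rescaled Riemannian Newton flow and examining its linear approximation. (Numbering and comparisons refer to their preprint of February 2001. I have not consulted the full texts of the journal version or of the two subspace papers.)

In this paper the three parts are replaced by a single first integral. It is continuous at every point of the sphere that is not an eigenvector, even where the differential equation is singular, and this removes the case analysis. It does not involve multiplicities, and this removes the reduction. It can be inverted explicitly, so the escape directions are found by one differentiation, without the Newton flow. The proof uses only the spectral theorem and calculus in one variable. No existence, uniqueness or linearisation theorem for differential equations is needed.

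Three ingredients are borrowed. The constant growth rate is due to Chu, and is reproved below. The vector $y_c$ of Eq. 3 solves the decoupled equations that Mahony and Absil use for their Lemma 4.1. The idea of integrating a flow through a conserved direction comes from the continuous Newton method for $F(x)=0$, which conserves $F/\|F\|$ (Branin, 1972; Smale, 1976). For first integrals of a different eigenvector flow, the gradient flow of the squared residual, see Shen (2026).

Section 2 fixes the notation and the notion of solution. Section 3 establishes the first integral. Section 4 illustrates it in dimensions two and three and then proves the theorem. Section 5 concludes.

## 2 The Rayleigh Quotient Flow

This section defines the flow and sets up the spectral notation.

Let $A=A^T\in\mathbb{R}^{n\times n}$ have largest eigenvalue $\lambda_n$, and let $r_A(x)=x^TAx$ for $x$ on the unit sphere $S^{n-1}$. The *Rayleigh quotient flow* is the differential/algebraic system

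$$\dot x=z-(x^Tz)\,x,\qquad (A-r_A(x)I)\,z=x. \tag{1}$$

The second equation cannot be solved when $x$ is an eigenvector, so exceptional times must be allowed.

**Definition 2.1 (solutions)** A *solution* is a continuous curve $x(t)\in S^{n-1}$, defined on an interval of positive length, which at all but finitely many times is differentiable and satisfies Eq. 1 for some $z$. It is *complete* if it cannot be extended to later times. A time $\tau$ is *critical* if $x(\tau)$ is an eigenvector of $A$. The *escape direction* at a critical time $\tau$ is $\lim_{t\downarrow\tau}\dot x(t)/\|\dot x(t)\|$.

The existence of this limit is part of what will be proved. The complete solutions defined here are the same curves as those of Mahony and Absil (see Remark 4.5).

For $y\neq0$ write $[y]=y/\|y\|$. Let $y_\lambda$ be the orthogonal projection of $y$ onto $\ker(A-\lambda I)$, and put

$$\sigma(y)=\{\lambda : y_\lambda\neq0\},\qquad \mathcal S(y)=\mathrm{sp}\{y_\lambda:\lambda\in\sigma(y)\}.$$

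The projections are polynomials in $A$, so $\mathcal S(y)$ is the smallest invariant subspace of $A$ containing $y$. The eigenvalues of $A|_{\mathcal S(y)}$ are the elements of $\sigma(y)$, and each is simple. For $\rho\in\mathbb R$, the matrix $|A-\rho I|^{1/2}$ is defined by

$$|A-\rho I|^{1/2}y=\sum_\lambda|\lambda-\rho|^{1/2}y_\lambda .$$

## 3 A First Integral of the Flow

This section contains the conservation law on which the rest of the paper depends.

**Lemma 3.1 (first integral)** *Let $x(t)$ be a solution and let $\rho(t)=r_A(x(t))$. Then $\rho(t)=\rho_0+2t$ for a constant $\rho_0$. Moreover, the vector*

$$c=\big[\,|A-\rho I|^{1/2}x\,\big] \tag{2}$$

*is constant on every interval that contains no critical time.*

**Proof** A continuous function on an interval whose derivative vanishes off a finite set is constant. This fact is used twice.

Put $B=A-\rho I$ and $\mu=x^Tz$. Wherever Eq. 1 holds, $B\dot x=x-\mu Bx$. Since $x^T\dot x=0$ and $x^TBx=0$,

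$$\dot\rho=2x^TA\dot x=2x^TB\dot x=2 .$$

Hence $\rho(t)-2t$ is constant, and $B$ is singular at only finitely many times.

Off a finite set of times one therefore has

$$\dot x=B^{-1}x-\mu x,\qquad \frac{d}{dt}|B|^{1/2}=-|B|^{1/2}B^{-1}.$$

The second identity is $\frac{d}{dt}|\lambda-\rho|^{1/2}=-|\lambda-\rho|^{1/2}/(\lambda-\rho)$, applied on each eigenspace. By the product rule, $w=|B|^{1/2}x$ satisfies $\dot w=-\mu w$, so $[w]$ has derivative zero off that finite set. Finally, $w$ is continuous at all times and vanishes only when $Bx=0$, that is, at critical times. Thus $[w]$ is constant on any interval without a critical time. $\triangle$

## 4 Phase Portrait of the Rayleigh Quotient Flow

The phase portrait is obtained by solving Eq. 2 for $x$. Subsection 4.1 shows the outcome in low dimensions. The proof, in Subsection 4.2, does not depend on these examples.

### 4.1 Cases $n=2$ and $n=3$

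Let $A=\mathrm{diag}(\lambda_1,\lambda_2)$ with $\lambda_1<\lambda_2$. Then $c=(\pm1,\pm1)/\sqrt2$ records only the quadrant containing $x$. Each quarter circle is travelled from $\pm e_1$ to $\pm e_2$ in time $(\lambda_2-\lambda_1)/2$.

Let $A=\mathrm{diag}(\lambda_1,\lambda_2,\lambda_3)$ with $\lambda_1<\rho_0<\lambda_2<\lambda_3$. Then Eq. 2 gives

$$x=\left[\left(\frac{c_1}{|\lambda_1-\rho|^{1/2}},\ \frac{c_2}{|\lambda_2-\rho|^{1/2}},\ \frac{c_3}{|\lambda_3-\rho|^{1/2}}\right)\right],$$

and the condition $r_A(x)=\rho$ becomes $c_1^2=c_2^2+c_3^2$. If $c_2\ne0$, the middle entry dominates as $\rho\uparrow\lambda_2$ and $x$ tends to $\pm e_2$. If $c_2=0$, that entry is absent and the curve continues to $\pm e_3$.

### 4.2 General case

For $c\neq0$ and $\rho\notin\sigma(c)$ define

$$y_c(\rho)=\sum_{\lambda\in\sigma(c)}\frac{c_\lambda}{|\lambda-\rho|^{1/2}},\qquad \gamma_c(\rho)=[y_c(\rho)]. \tag{3}$$

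As $\rho\to\lambda\in\sigma(c)$, exactly one term of the sum is unbounded. Setting $\gamma_c(\lambda)=[c_\lambda]$ therefore makes $\gamma_c$ continuous on all of $\mathbb R$. This curve lies in $\mathcal S(c)$ and is unchanged when $c$ is multiplied by a positive number. For $\rho\notin\sigma(c)$, orthogonality of the eigenspaces gives

$$y_c(\rho)^T(A-\rho I)\,y_c(\rho)=\sum_{\lambda>\rho}\|c_\lambda\|^2-\sum_{\lambda<\rho}\|c_\lambda\|^2 . \tag{4}$$

The left side vanishes exactly when $r_A(\gamma_c(\rho))=\rho$. The right side is constant on each component of $\mathbb R\setminus\sigma(c)$, and is nonzero on the two unbounded components.

**Definition 4.1 (arc)** If $(\alpha,\beta)$ is a component of $\mathbb R\setminus\sigma(c)$ on which the expression in Eq. 4 vanishes, the restriction of $\gamma_c$ to $[\alpha,\beta]$ is called an *arc*.

An arc is thus parameterised by its own Rayleigh quotient. It runs inside $\mathcal S(c)$ from the eigenvector $[c_\alpha]$ to the eigenvector $[c_\beta]$, where $\alpha<\beta$ are consecutive eigenvalues of $A|_{\mathcal S(c)}$. No interior point is an eigenvector, because its $\alpha$- and $\beta$-components are both nonzero.

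**Lemma 4.2 (solutions follow arcs)** *An arc, traversed with $\rho=\rho_0+2t$, satisfies Eq. 1 at every interior point. Conversely, a solution with no critical time in the interior of its interval of definition is part of an arc traversed in this way.*

**Proof** In the interior of an arc put $y=y_c(\rho_0+2t)$ and $x=[y]$. Differentiating Eq. 3 term by term gives $(A-\rho I)\dot y=y$. Since $r_A(x)=\rho$, Eq. 1 holds with $z=\dot y/\|y\|$.

Conversely, let $x$ be such a solution on an interval $J$, and let $c$ be the constant that Lemma 3.1 provides on the interior of $J$. At interior times when $\rho(t)$ is not an eigenvalue of $A$, Eq. 2 inverts to $x(t)=\gamma_c(\rho(t))$. Both sides are continuous, so this holds on all of $J$. No interior time is critical, so $\rho$ maps the interior of $J$ into one component of $\mathbb R\setminus\sigma(c)$. The expression in Eq. 4 vanishes on that component because $r_A(x(t))=\rho(t)$. $\triangle$

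**Lemma 4.3 (choice of arc)**

*a) If $x_0\in S^{n-1}$ and $\rho_0=r_A(x_0)$ is not an eigenvalue of $A$, then exactly one arc passes through $x_0$. It is given by*

$$c=|A-\rho_0I|^{1/2}x_0, \tag{5}$$

*and $\mathcal S(c)=\mathcal S(x_0)$.*

*b) Let $v$ be a unit eigenvector with eigenvalue $\alpha$. Call a unit vector $Z$* admissible *at $v$ if $Z_\alpha=0$ and $r_A(Z)>\alpha$. Every arc starting at $v$ has an escape direction, which is admissible. Each admissible $Z$ is the escape direction of exactly one such arc. This arc is given by*

$$c=\sqrt{r_A(Z)-\alpha}\;v+|A-\alpha I|^{1/2}Z, \tag{6}$$

*and $\mathcal S(c)=\mathrm{sp}\{v\}+\mathcal S(Z)$.*

**Proof** a) An arc can pass through $x_0$ only at the parameter $\rho_0$. The equation $\gamma_c(\rho_0)=x_0$ forces Eq. 5, up to a positive factor. For this $c$ one has $y_c(\rho_0)=x_0$, so the expression in Eq. 4 vanishes at $\rho_0$ and the arc exists.

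b) An arc starting at $v$ has $[c_\alpha]=v$ and $c\neq c_\alpha$. The matrix $|A-\alpha I|^{1/2}$ is invertible on the orthogonal complement of $\ker(A-\alpha I)$. After a positive rescaling, any such $c$ can therefore be written uniquely as

$$c=\kappa v+|A-\alpha I|^{1/2}Z,\qquad \kappa>0,\quad \|Z\|=1,\quad Z_\alpha=0 .$$

For $c$ of this form and $\rho$ just above $\alpha$, the right side of Eq. 4 equals

$$\sum_\lambda(\lambda-\alpha)\|Z_\lambda\|^2-\kappa^2=r_A(Z)-\alpha-\kappa^2 .$$

Hence the arcs starting at $v$ are precisely those given by Eq. 6 with $Z$ admissible.

It remains to show that $Z$ is the escape direction. Put $\rho=\alpha+s^2$ with $s>0$. Multiplying $y_c(\rho)$ by $s$ gives

$$\gamma_c(\alpha+s^2)=[\kappa v+s\,u(s)],\qquad u(s)=\sum_{\lambda\in\sigma(Z)}\left|\frac{\lambda-\alpha}{\lambda-\alpha-s^2}\right|^{1/2}Z_\lambda .$$

The function $s\mapsto[\kappa v+s\,u(s)]$ is smooth near $s=0$. Its derivative at $0$ is $Z/\kappa$, because $u(0)=Z$ is orthogonal to $v$. Since $ds/dt=1/s>0$, it follows that $[\dot x]\to Z$ as $s\downarrow0$.

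In both parts, $\mathcal S(c)$ is read off from the components $c_\lambda$. $\triangle$

The theorem of Mahony and Absil now follows by joining arcs.

**Theorem 4.4 (complete phase portrait)** *Let $A$ be a real symmetric $n\times n$ matrix with largest eigenvalue $\lambda_n$. Suppose that $x_0\in S^{n-1}$ and that $r_A(x_0)$ is not an eigenvalue of $A$. Put $t_*=(\lambda_n-r_A(x_0))/2$.*

*i) There is a complete solution $x:[0,t_*]\to S^{n-1}$ with $x(0)=x_0$.*

*Every complete solution starting from $x_0$ at time $0$ has domain $[0,t_*]$ and finitely many critical times $t_1<\dots<t_p=t_*$. It satisfies Eq. 1 at all other times and has escape directions $Z_1,\dots,Z_{p-1}$ at $t_1,\dots,t_{p-1}$. Moreover:*

*ii) $\frac{d}{dt}r_A(x(t))=2$ throughout $[0,t_*]$.*

*iii) $x(t_*)=\lim_{t\to t_*}x(t)$ is an eigenvector for $\lambda_n$.*

*iv) The solution is uniquely determined by $x_0,Z_1,\dots,Z_{p-1}$.*

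*v) Let $\mathcal S_0$ be the smallest invariant subspace containing $x_0$. Then $x(t)\in\mathcal S_0$ on $[0,t_1]$, and $x(t_1)=\lim_{t\to t_1}x(t)$ is an eigenvector for the least eigenvalue of $A|_{\mathcal S_0}$ exceeding $r_A(x_0)$.*

*vi) For $1\le i\le p-1$, let $\mathcal S_i$ be the smallest invariant subspace containing $x(t_i)$ and $Z_i$. Then $x(t)\in\mathcal S_i$ on $[t_i,t_{i+1}]$, and $x(t_{i+1})=\lim_{t\to t_{i+1}}x(t)$ is an eigenvector for the least eigenvalue of $A|_{\mathcal S_i}$ exceeding $r_A(x(t_i))$.*

**Proof** By Lemma 3.1, any solution starting from $x_0$ has $r_A(x(t))=r_A(x_0)+2t$. This gives ii). It also shows that the solution cannot exist beyond $t_*$ and has at most one critical time for each eigenvalue.

Follow the arc through $x_0$ to its end. If the eigenvalue there is below $\lambda_n$, any unit eigenvector for $\lambda_n$ is admissible, and by Eq. 6 the arc it defines ends at that eigenvector. By Lemma 4.2 these one or two arcs form a solution on $[0,t_*]$, which proves i).

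Now let $x$ be any complete solution and cut it at its critical times. By Lemma 4.2 each piece is part of an arc, and so satisfies Eq. 1 at non-critical times. The last piece must reach the end of its arc, and that end must have eigenvalue $\lambda_n$. Otherwise $x$ could be extended as in the previous paragraph. Hence the domain is $[0,t_*]$ and iii) holds.

Arcs meet eigenvectors only at their ends. The first piece is therefore the arc through $x_0$, followed to its end, and each later piece is a whole arc starting at some $x(t_i)$. By Lemma 4.3 the escape directions exist, and the pieces are given by Eq. 5 and by Eq. 6 with $(v,Z)=(x(t_i),Z_i)$. The data thus determine the pieces one after another, which is iv). The same lemma gives $\mathcal S(c)=\mathcal S_i$ on the corresponding piece, for $0\le i\le p-1$. An arc stays in $\mathcal S(c)$ and joins consecutive eigenvalues of $A|_{\mathcal S(c)}$, so v) and vi) follow. $\triangle$

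**Remark 4.5** Mahony and Absil build a complete solution by following Eq. 1 to an eigenvector, restarting along an escape direction, and repeating until the eigenvalue is $\lambda_n$. Lemma 3.1, applied to each piece, shows that such a curve has finitely many pieces and cannot be extended. It is therefore complete in the sense of Definition 2.1. Theorem 4.4 gives the converse. Their statement lists a direction for every critical time. None is listed here for $t_p=t_*$, where the solution stops. $\square$

**Remark 4.6** Equations 5 and 6 also identify the eigenvectors visited, including their signs. If $\beta$ is the eigenvalue named in v) or vi), then $x(t_1)=[(x_0)_\beta]$ or $x(t_{i+1})=[(Z_i)_\beta]$ respectively. In particular, if $x_0$ and each $Z_i$ have a nonzero component in the next higher eigenspace, all eigenspaces above $r_A(x_0)$ are visited in ascending order. $\square$

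**Remark 4.7** Let $v$ be a unit eigenvector with eigenvalue $\alpha$, and let $Z\perp v$ be a unit vector. The function $\tau\mapsto r_A([v+\tau Z])$ is strictly increasing for $\tau>0$ exactly when $r_A(Z)>\alpha$. If $\alpha$ is simple, the admissible directions are thus the ascent directions considered in Lemma 4.3 of Mahony and Absil. If $\alpha$ is repeated, ascent alone does not suffice. For $A=\mathrm{diag}(0,0,1)$ and $v=e_1$, no solution escapes along the ascent direction $(e_2+e_3)/\sqrt2$, because it violates $Z_\alpha=0$. Their theorem is unaffected, since it concerns only the escape directions of actual solutions. $\square$

## 5 Conclusions

Between visits to eigenvectors, the Rayleigh quotient flow increases $r_A(x)$ at rate 2 and preserves the direction of $|A-r_A(x)I|^{1/2}x$. These two facts determine the solutions, which are chains of the explicit arcs of Eq. 3. The phase portrait theorem follows for every real symmetric matrix, together with an exact description of the escape directions. Whether the subspace version of the flow admits a similar treatment is not examined here.
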